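# Limits of the effective sample size under informative sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** When survey weights are treated as random variables, the semiparametric efficiency bound under informative Poisson sampling involves the design only through the conditional harmonic mean of the inclusion probabilities. If this mean is $1/K$, a sample from $N$ units has the same bound as an equal-probability sample of Kish's effective size $N/K$. We ask whether it can be converted into that many independent draws from the population, with vanishing error in total variation. For weights with tail index $\alpha>1$ we give a necessary and sufficient condition. With $k$ categories, every fraction below one of Kish's size is attainable if $k=o(N^{1-1/\alpha})$, and otherwise no positive fraction is. For Hölder densities in $d$ dimensions the boundary is at smoothness $d\alpha/\{2(\alpha-1)\}$. Beyond these boundaries we find the exact order of the attainable size. For bounded weights and $N^{1/2+\eta}\le k\le N^{1-\eta}$, the number of draws that must be lost is of order $\min\{k^{3/2},(N^2k)^{1/3}\}$, up to a factor $(\log N)^{1/3}$ in the second term.

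**Keywords:** effective sample size; heavy-tailed weights; inverse sampling; Le Cam deficiency.

## 1. Introduction

Unequal-probability samples are routinely summarized by an effective sample size. The usual choice is $(\sum W_i)^2/\sum W_i^2$, where the sums run over the sampled weights (Kish, 1965). It is derived by matching the variance of a mean, but it is commonly read as the number of independent observations that the sample is worth.

Semiparametric theory supports this reading. Morikawa, Terada and Kim (2022), hereafter MTK, derived efficiency bounds when the weights are random, informative, and observed only in the sample. Their bounds depend on the design only through $\bar\pi(x,y)=1/E(W\mid x,y)$. When $\bar\pi$ is constant, they equal the bounds for an equal-probability sample of Kish's size. Later work treats data integration (Morikawa and Kim, 2026), Bayesian inference (Morikawa, Kim and Chang, 2026) and non-informative complex designs (Chiba and Morikawa, 2026).

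In this article we ask when the reading is literally true. Can the weighted sample be turned into an unweighted data set of that size which cannot be told apart from an independent sample? If so, every procedure for independent data applies to the survey with its guarantees intact.

In survey sampling, such a conversion is called inverse sampling (Hinkins, Oh and Scheuren, 1997; Rao, Scott and Benhin, 2003). It works by subsampling, so its yield is governed by the largest weight. Block and Polyanskiy (2023) showed that truncated rejection sampling is essentially optimal for selecting one of the observed points when the weights are unbounded. We allow new points to be created, as in sample amplification (Axelrod et al., 2022) and the comparison of nonparametric experiments (Nussbaum, 1996; Brown and Zhang, 1998). To our knowledge, this literature determines neither how the tail of the weights limits the conversion nor how closely Kish's size can be approached.

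We make three contributions. First, we solve the problem for weights with polynomial tails, which arise under the beta working model of MTK. The criterion has no logarithmic gap, and it shows that a finite efficiency bound does not guarantee any positive fraction of Kish's size. Second, for bounded weights and many categories, we determine the second-order loss. It has two regimes, which meet at $k=N^{4/7}$. Third, the upper bounds come from explicit procedures that fit no weight model.

Several tools are borrowed. Thinning with "probabilities" above one goes back to Good and Toulmin (1956). Lou, Bresler and Pananjady (2024) construct reductions from the positive part of a signed kernel. Saddle-point proofs of positivity of coefficients are classical; see De Angelis (2003). Our lower bounds compare Bayes risks under product priors, as do Brown and Zhang (1998) and Axelrod et al. (2022).

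## 2. Basic setup

### 2.1. Notation

Let $(V_i,W_i)$, $i=1,\dots,N$, be independent with law $P$, where $V=(X,Y)\in\mathcal V$ and $W\ge1$. Given the population, the indicators $\delta_i$ are independent Bernoulli$(1/W_i)$ variables. We observe $(\delta_i,\delta_iV_i,\delta_iW_i)_{i\le N}$, which is Setting 2 of MTK with $N$ known.

Let $f$ be the density of $V$ with respect to the uniform probability on $\mathcal V$. We consider two outcome models.

* **F1.** $\mathcal V=\{1,\dots,k\}$ with $k=k_N\ge2$, and $1/2\le f\le2$.
* **F2.** $\mathcal V=[0,1]^d$, $f\ge1/2$, and the Hölder norm of $f$ of order $s>0$ is at most a constant $L\ge2$.

Fix $1<K<C$. We also consider two weight models.

* **W1.** $E(W\mid V)\le K$ and $P(W>w\mid V)\le(C/w)^\alpha$ for all $w>0$, where $1<\alpha<\infty$.
* **W2.** $E(W\mid V)\le K$ and $W\le C$.

The law of $W$ given $V$ is otherwise arbitrary. Let $\mathcal P$ be the class defined by one condition of each kind, and put

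$$\Delta_N(m)=\inf\ \sup_{P\in\mathcal P}\ \mathrm{TV}\big(\text{law of the output},\,f^{\otimes m}\big).$$

The infimum is over randomized maps from the data to $\mathcal V^m$. This is the deficiency of Le Cam (1964), and it is nondecreasing in $m$. For losses in $[0,1]$, it bounds the extra risk of transferring a procedure for $m$ independent draws to the survey.

Throughout, $A$ and $\gamma$ denote large and small positive constants that may change between lines and depend on neither $N$ nor $P$. We use $H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$, which is subadditive over products and satisfies $\mathrm{TV}\le H$.

### 2.2. Effective sample size

The efficient scores of MTK have the form $S=\delta WD^*+(1-\delta W)C^*$, where $D^*$ and $C^*$ are functions of $V$. For any such expression,

$$E(S^{\otimes2})=E(D^{*\otimes2})+E\{(W-1)(D^*-C^*)^{\otimes2}\}.$$

Their bounds are therefore unchanged when $W$ is replaced by $E(W\mid V)$. If $E(W\mid V)=K$, they are the bounds for Bernoulli sampling at rate $1/K$, and Kish's formula is asymptotic to $N/K$.

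No fixed multiple of $N/K$ greater than one is attainable, because $\mathcal P$ contains the design $W\equiv K$. Enlarging an independent sample by a constant factor would increase the total variation between its laws under two densities at distance of order $N^{-1/2}$.

### 2.3. Rejection sampling

Keep each sampled unit with $W_i\le w$ with probability $W_i/w$. Under W2, taking $w=C$ gives about $N/C$ exact draws.

Under W1, take $w=N/(2m)$, with $m\to\infty$ and $m=o(N)$. With probability tending to one, at least $m$ units are kept. They are independent with density $f\{1+O(w^{-\alpha})\}$, so the squared Hellinger error is $O(mw^{-2\alpha})$. Hence

$$m^{2+1/\alpha}=o(N^2)\quad\text{implies}\quad\Delta_N(m)\to0.\tag{2.1}$$

## 3. Bounds on the number of independent draws

Put $k_m=\min(k,m)$ under F1 and $k_m=\min(m^{d/(2s)},m)$ under F2.

**Theorem 3.1.** *Assume W1 and either F1 or F2. Let $m\to\infty$ with $\limsup mK/N<1$, and define*

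$$R_N=\frac{k_m\,m^{1+1/\alpha}}{N^2}.$$

*Then $\Delta_N(m)\to0$ if and only if $R_N\to0$. If $R_N\to\infty$, then $\Delta_N(m)\to1$.*

Informally, weights up to $w\approx m^{1/(2\alpha)}$ carry too much population mass to be ignored. A sampled unit with such a weight represents $mw/N$ output points. These must be hidden in the natural fluctuation $(m/k_m)^{1/2}$ of a local count, and $R_N$ is the squared ratio of the two quantities.

**Corollary 3.1.** *Assume W1, and fix $0<c<1/K$.*

*(a) Under F1, $\Delta_N(\lfloor cN\rfloor)\to0$ if and only if $k=o(N^{1-1/\alpha})$.*

*(b) Under F2, $\Delta_N(\lfloor cN\rfloor)\to0$ if and only if $s>s^*=d\alpha/\{2(\alpha-1)\}$. For $s\le s^*$, $\Delta_N(m)\to0$ if and only if*

$$m=o(N^\beta),\qquad \beta=\frac{2}{1+1/\alpha+\min\{1,d/(2s)\}}.$$

Thus the rate (2.1) is optimal when $s\le d/2$, and is improved by a power of $N$ for every $s>d/2$.

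**Example 1** (Tails of the beta working model). MTK model $W^{-1}$ given $V$ by a beta law. If its first shape parameter is $\alpha$, then $P(W>w\mid V)\asymp w^{-\alpha}$, and $\bar\pi>0$ exactly when $\alpha>1$. Consider the class W1 with $\alpha=2$, and scalar $X$ and $Y$. The attainable size is $o(N^{4/5})$ for $s\le1$, $o(N^{4s/(3s+2)})$ for $1<s\le2$, and $\{1-o(1)\}N/K$ for $s>2$. The worst-case Kish size is $N/K$ in all three cases.

For bounded weights, we ask how close to $N/K$ one can get.

**Theorem 3.2.** *Assume W2 and F1, with $N^{1/2+\eta}\le k\le N^{1-\eta}$ for some $\eta>0$. Write $m=N/K-\ell$ with $\ell\ge0$. There are constants $A_0,\gamma_0>0$, depending only on $K$ and $C$, with the following properties.*

*(a) If $\ell/k^{3/2}\to\infty$, or if $\ell\ge A_0(N^2k\log N)^{1/3}$, then $\Delta_N(m)\to0$.*

*(b) If $\ell/k^{3/2}\to0$ and $\ell\le\gamma_0(N^2k)^{1/3}$, then $\Delta_N(m)\to1$.*

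**Remark 3.1.** The loss comes from skewness. Let $\mu=N/k$ and $\epsilon=K\ell/N$. To turn a rescaled weighted count into a Poisson count, one must add noise with variance of order $\epsilon\mu$ and third moment of order $\mu$. By the Cauchy–Schwarz inequality, its fourth moment is at least of order $\mu/\epsilon$, whereas the Poisson law requires order $\epsilon^2\mu^2$. These conflict when $\epsilon^3\mu$ is small. The conflict is detectable across $k$ categories when $\epsilon\mu\ll\sqrt k$. Appendix B turns this description into a proof against all procedures.

## 4. Conversion procedures

Each procedure first draws $N^*\sim\mathrm{Poi}(N')$ and uses only the units $i\le N^*$. We always have $(N-N')/\sqrt N\to\infty$. At a cost $o(1)$, the population is then a Poisson process with intensity $N'P$. Each procedure ends by putting its points in random order and reporting the first $m$.

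### 4.1. Signed thinning

Given $a_1,\dots,a_n\in\mathbb R^D$, define $\kappa$ and $\Sigma$ by

$$G(t)=\prod_{j=1}^n\Big\{1+\sum_{l=1}^Da_{jl}(t_l-1)\Big\}=\sum_{z}\kappa(z)t^z,\qquad \Sigma=\sum_{j=1}^n\{\operatorname{diag}(a_j)-a_ja_j^\top\}.$$

The coefficients $\kappa(z)$ sum to one but may be negative. *Signed thinning* draws $Z$ with probabilities proportional to $\kappa^+(z)$. Unsampled units will have $a_j=0$, so $G$ is computable from the sample.

**Lemma 4.1.** *Let the $a_j$ be independent random vectors with $|a_j|\le B$, where $B\ge1$. Suppose that $E\sum_j(|a_j|+|a_j|^2)\le M$ and $\lambda I\preceq E\Sigma\preceq L'\lambda I$ with $\lambda>0$. Then*

$$\sum_z|P(Z=z)-E\kappa(z)|\le A(n+1)^D\exp\{-\gamma\lambda^3/(BM)^2\},$$

*where $A$ and $\gamma$ depend only on $D$ and $L'$.*

The generating function of $E\kappa$ is obtained by replacing each $a_j$ with $Ea_j$. In our applications, $E\kappa$ is a binomial or multinomial law.

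### 4.2. Heavy-tailed weights

For continuous outcomes we need to represent polynomials as mixtures with little loss of information.

**Lemma 4.2.** *Let $\eta\in(0,1/2)$. There are bounded probability densities $\varphi_1,\dots,\varphi_D$ and bounded functions $b=(b_1,\dots,b_D)$ on $[0,1]^d$ such that*

$$\sum_lb_l=1,\qquad\int b_l=\frac1D,\qquad\int(b\cdot\zeta)^2\le\frac{|\zeta|^2}{(1-\eta)^2D}\quad(\zeta\in\mathbb R^D),$$

*and the operator $\Pi g=\sum_l\varphi_l\int gb_l$ fixes all polynomials of degree less than $s$.*

Choose $\eta$ so that $p=1-\eta$ satisfies $mK/N\le p^6$ for large $N$. Set $N'=pN$ and $c=m/(p^3N)$, so that $cK\le p^3$.

Under F2, divide $\mathcal V$ into $k$ congruent cubes, called cells, and rescale $b$ and the $\varphi_l$ to each cell. The number $k$ is chosen in the proof. Under F1, the cells are the categories, $D=1$, $b_1=1$, and $\varphi_1$ is the point mass. Put

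$$\sigma=(cN/k)^{1/2},\qquad w_2=\sigma/c,\qquad w_1=w_2/\min(\sigma,\log N).$$

Discard the units with $W_j>w_2$, and do the following in each cell.

**Step 1.** Obtain $Z$ by signed thinning with $a_j=c\,\delta_jW_j1\{W_j\le w_1\}\,b(V_j)$.

**Step 2.** Let $T=pc\sum_j\delta_jW_j1\{w_1<W_j\le w_2\}\,b(V_j)$. Let $Q(\cdot\mid Z)$ be the law under which the $Z'_l$ are independent $\mathrm{Bin}(Z_l,p)$, and define

$$S_l=\frac{(1-p)Z_l'}{p(Z_l-Z_l'+1)}-1\{Z_l'<Z_l\}.$$

Write $[x]$ for $x$ clipped to $[-1/2,1/2]$. With $T$ held fixed, draw $Z'$ from the law whose density relative to $Q(\cdot\mid Z)$ is

$$1+[T\cdot S]-E_Q([T\cdot S]\mid Z).$$

**Step 3.** For each $l$, draw $Z'_l$ independent points from $\varphi_l$.

Step 2 lets the rare large weights tilt the thinning of the other units. This removes the logarithmic factor that Lemma 4.1 alone would leave in Theorem 3.1.

### 4.3. Bounded weights

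Put $\epsilon=K\ell/N$, $N'=(1-\epsilon/4)N$ and $c=(1-\epsilon/4)/K$. In each category, let $a_j=c\delta_jW_j$. If $\ell\ge A_0(N^2k\log N)^{1/3}$, the output count is drawn by signed thinning.

If instead $\ell/k^{3/2}\to\infty$, we supply the skewness through rare jumps. Let $J=A_1/\epsilon$ for a large constant $A_1$. Let $J_a=\pm J$ have the sign of $a(1-a)(1-2a)$, and put

$$\lambda_a=|a(1-a)(1-2a)|/J^3,\qquad v_a=a(1-a)-\lambda_aJ^2.$$

Using independent $N_j\sim\mathrm{Poi}(\lambda_{a_j})$ and $\xi\sim N(0,1)$, form

$$U=\sum_j\{a_j+J_{a_j}(N_j-\lambda_{a_j})\}+\Big(\sum_jv_{a_j}\Big)_+^{1/2}\xi.\tag{4.1}$$

The output count $Z$ is the nonnegative integer nearest to $U$.

## 5. Conclusion

The harmonic mean in the efficiency bound of MTK counts independent draws only when the outcome model is small enough relative to the tail of the weights. Theorem 3.1 gives the exact condition, and Theorem 3.2 gives the second-order loss for bounded weights.

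Theorem 3.2 leaves a gap of at most $(\log N)^{1/3}$ when $k$ exceeds $N^{4/7}$, and it does not cover $k\le N^{1/2}$. The lower bounds are minimax over W1 or W2 and need not hold within a parametric weight family. We have not treated covariates observed for the whole population.

## Appendix A. Technical proofs: attainability

**Proof of Lemma 4.1.** The $\ell^1$ distance between $\kappa$ and its normalized positive part is $2\sum_z\kappa^-(z)$. There are at most $(n+1)^D$ coefficients, so it suffices to show that $E\kappa^-(z)\le Ae^{-\gamma\chi}$, where $\chi=\lambda^3/(BM)^2$. Note that $\lambda\le M$.

For $\zeta_l=e^{i\phi_l}-1$ and real $a$,

$$|1+a\cdot\zeta|^2=1-\zeta^*\{\operatorname{diag}(a)-aa^\top\}\zeta.\tag{A.1}$$

By independence, $E|G(e^{i\phi})|^2\le\exp\{-\zeta^*(E\Sigma)\zeta\}\le1$. Parseval's identity gives $E\kappa(z)^2\le1$. We may therefore assume that $\chi$ is large.

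Consider the event on which $\|\Sigma-E\Sigma\|\le\lambda/2$ and $\sum_j(|a_j|+|a_j|^2)\le2M$. The scalar summands involved are bounded by $2B^2$ and have total variance at most $2B^2M$. By Bernstein's inequality, the event fails with probability at most $Ae^{-\gamma\lambda^2/(B^2M)}\le Ae^{-\gamma\chi}$. By the Cauchy–Schwarz inequality, its complement contributes at most $Ae^{-\gamma\chi}$ to $E\kappa^-(z)$. From now on we work on this event.

The function $\Lambda(u)=\sum_j\log\{1+a_j\cdot(e^u-1)\}$ is analytic for complex $|u|\le1/(4B)$. There its third derivatives are bounded by $ABM$, and $\nabla^2\Lambda(0)=\Sigma$. Take $\rho=\gamma\lambda/(BM)\le1/(8B)$ with $\gamma$ small. For real $|u|\le\rho$,

$$\lambda I/4\preceq\nabla^2\Lambda(u)\preceq(L'+2)\lambda I.$$

The ratio $G(e^{u+i\phi})/G(e^u)$ is a product of the same form as $G(e^{i\phi})$, with $a_{jl}$ replaced by $a_{jl}e^{u_l}/\{1+a_j\cdot(e^u-1)\}$. The corresponding matrix $\Sigma$ is $\nabla^2\Lambda(u)$. By (A.1), the ratio has modulus at most $e^{-\gamma\lambda|\phi|^2}$ on $[-\pi,\pi]^D$. Cauchy's formula reads

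$$\kappa(z)=\frac{e^{\Lambda(u)-u\cdot z}}{(2\pi)^D}\int_{[-\pi,\pi]^D}\frac{G(e^{u+i\phi})}{G(e^u)}e^{-i\phi\cdot z}\,d\phi.$$

Let $u$ minimize $\Lambda(u)-u\cdot z$ over $|u|\le\rho$. If $|u|=\rho$, strong convexity gives $\Lambda(u)-u\cdot z\le-\lambda\rho^2/8$, so $|\kappa(z)|\le e^{-\gamma\chi}$.

Otherwise $\nabla\Lambda(u)=z$. Substitute $\phi=\psi/\sqrt\lambda$. On any fixed ball, the integrand is

$$\exp\{-\psi^\top\nabla^2\Lambda(u)\psi/(2\lambda)+O(|\psi|^3\chi^{-1/2})\},$$

and everywhere its modulus is at most $e^{-\gamma|\psi|^2}$. Taking first the ball and then $\chi$ large shows that $\kappa(z)>0$. ∎

**Proof of Lemma 4.2.** Divide the cube into $D$ congruent subcubes $I_l$, and let $\bar g$ be the step function of averages of $g$. Let $(p_i)$ be an orthonormal basis of the polynomials of degree less than $s$. As $D\to\infty$, $\|p_i-\bar p_i\|_\infty\to0$. Inverting the Gram matrix of the $\bar p_i$ gives uniformly bounded step functions $\tilde p_i$ with $\int\tilde p_ip_j=1\{i=j\}$. Define

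$$\Pi g=\bar g+\sum_i(p_i-\bar p_i)\int\tilde p_ig.$$

This operator fixes each $p_j$, preserves integrals, and satisfies $\Pi g=\Pi\bar g$. For large $D$ we also have $\Pi(D1_{I_l})\ge-\eta$. Set

$$\varphi_l=(1-\eta)\Pi(D1_{I_l})+\eta,\qquad b_l=\frac{1_{I_l}-\eta/D}{1-\eta}.$$

Then each $\varphi_l$ is a density, and $\sum_l\varphi_l\int gb_l=\Pi(\bar g-\eta\int g)+\eta\int g=\Pi g$. On $I_l$ we have $b\cdot\zeta=\bar\zeta+(\zeta_l-\bar\zeta)/(1-\eta)$, where $\bar\zeta$ is the mean of the coordinates. The remaining claims follow. ∎

**Proof of Theorem 3.1, sufficiency.** Suppose that $R_N\to0$. By (2.1) and passage to subsequences, we may assume that $m^{2+1/\alpha}/N^2$ is bounded below. Then $m\ge\gamma N^{2/3}$ and $k_m/m\to0$.

Under F2 this forces $s>d/2$. Choose $k$ with $k/k_m\to\infty$ so slowly that $R=km^{1+1/\alpha}/N^2\to0$ and $\sigma>\log N$. Under F1, put $R=R_N$.

In both cases $\sigma\to\infty$ and $w_2^{-2}\asymp Rm^{-1/\alpha}$, so $w_1\to\infty$. Put $\theta=\sigma w_1^{-\alpha}$. Since $R/k\le N^{1/\alpha-1}$,

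$$k\sigma^2w_2^{-2\alpha}\asymp R^\alpha\to0,\qquad k\theta^4\le A(R/k)(\log N)^{4\alpha}\to0.\tag{A.2}$$

Let $f_1(v)=f(v)P(W\le w_1\mid v)$ and $f_2(v)=f(v)P(w_1<W\le w_2\mid v)$. With integrals over a given cell, put

$$\mu_l=cN'\int f_1b_l\asymp\sigma^2,\qquad\nu_l=cN'\int f_2b_l=O(\sigma\theta).$$

*Step 1.* On the cell, $f$ and $f_1$ equal $f_0\{1+o(1)\}$ for a constant $f_0\asymp1$. Lemma 4.2 and $cK\le p^3$ give

$$\zeta^\top(E\Sigma)\zeta\ge cN'\Big\{\sum_l\zeta_l^2\int f_1b_l-cK\int f\,(b\cdot\zeta)^2\Big\}\ge\frac{cN'f_0}{kD}\{\eta-o(1)\}|\zeta|^2.$$

Also, $E\sum_j(|a_j|+|a_j|^2)\le A\sigma^2$.

Condition on the number $n$ of population units in the cell, which multiplies these expectations by $n/En$. Then $E(\kappa\mid n)$ is multinomial, and its mixture over $n$ is $\bigotimes_l\mathrm{Poi}(\mu_l)$.

If $\sigma>\log N$, then $n/En\in[1/2,2]$ except with probability $Ae^{-\gamma\log^2N}$. Lemma 4.1 applies with $\lambda\asymp M\asymp\sigma^2$ and $B\asymp\sigma/\log N$. The error over all cells is at most $N^Ae^{-\gamma\log^2N}$. If $\sigma\le\log N$, we are under F1 and $0\le a_j\le1$, so there is no error.

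We may thus take $Z\sim\bigotimes_l\mathrm{Poi}(\mu_l)$. It is independent of $T$, which uses a disjoint part of the Poisson process.

*Step 2.* Let $Q$ now denote the joint law of $(Z,Z')$ without the tilt, and take norms under $Q$. The variables $Z'_l$ and $Z_l-Z'_l$ are independent Poisson with means $p\mu_l$ and $(1-p)\mu_l$. Direct summation gives

$$E_Q(S_l\mid Z)=0,\qquad E_Q(S_l\mid Z')=(1-e^{-(1-p)\mu_l})\Big(\frac{Z_l'}{p\mu_l}-1\Big).$$

In every $L^r$, the variable $(1-p)Z_l'-p(Z_l-Z'_l+1)$ is $O(\sigma)$ and $(Z_l-Z_l'+1)^{-1}$ is $O(\sigma^{-2})$. Since $Q(Z'_l=Z_l)\le e^{-\gamma\sigma^2}$, it follows that $\|S_l\|_r=O(1/\sigma)$.

Fix an integer $r>\alpha+1$. We have $|T|/\sigma\le A\sum_jW_j/w_2$, where the sum is over the units entering $T$. This is a Poisson sum with jumps at most one, so its cumulants satisfy $u_i\le u_1$. Using W1 and $N/k=\sigma w_2$,

$$u_1\le A\theta,\qquad u_r\le A(N/k)w_2^{-1-\alpha}=A\sigma w_2^{-\alpha}.$$

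Expressing the $r$th moment through cumulants gives $E|T/\sigma|^r\le A(\sigma w_2^{-\alpha}+\theta^2)$.

Let $L_1$ be the density of the tilted $Z'$ relative to its law under $Q$, and let $L_0=\sum_l\nu_l(Z_l'/\mu_l-p)$. We have $ET=p\nu$ and $|x-[x]|\le|2x|^r$. Conditional expectations contract $L^2$, so

$$\|L_1-1-L_0\|_2\le A\big(E|T/\sigma|^r+\theta e^{-\gamma\sigma^2}\big)\le A(\sigma w_2^{-\alpha}+\theta^2).$$

The last inequality uses $w_2/w_1\le\sigma$.

Let $L_2$ be the corresponding density of $\bigotimes_l\mathrm{Poi}\{p(\mu_l+\nu_l)\}$. With $x=p\sum_l\nu_l^2/\mu_l=O(\theta^2)$, we have $\|L_2-1-L_0\|_2^2=e^x-1-x=O(\theta^4)$. Also $\|L_0\|_4=O(\theta)$, so $Q(L_2<1/2)=O(\theta^4)$. The squared Hellinger distance between the two laws is at most

$$2\|L_1-L_2\|_2^2+Q(L_2<1/2)\le A(\sigma^2w_2^{-2\alpha}+\theta^4).$$

The cells are independent, and the sum of these bounds tends to zero by (A.2).

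*Step 3.* Up to $o(1)$ in total variation, the points now form a Poisson process with intensity $(m/p)\Pi(f_1+f_2)$, where $\Pi$ acts in each cell. Since $\Pi$ is bounded and fixes Taylor polynomials,

$$\|\Pi(f_1+f_2)-f\|_\infty\le A(k^{-s/d}+w_2^{-\alpha}).$$

The first term is absent under F1. The squared Hellinger distance to the process with intensity $(m/p)f$ is therefore at most $Am(k^{-2s/d}+w_2^{-2\alpha})\to0$. That process has at least $m$ points with probability tending to one. ∎

**Proof of Theorem 3.2(a).** Put $\mu=N/k$. It suffices to approximate independent Poisson counts with means $\bar z=cN'f(v)/k\asymp\mu$, because $cN'-m\ge\epsilon N/(2K)$ and $\epsilon\sqrt N\to\infty$.

*Signed thinning.* Condition on the population sizes $n$ of the categories. With probability tending to one, all are of order $\mu$. Apply Lemma 4.1 with $\lambda=E\Sigma\ge cn\epsilon/4$, $M=2cn$ and $B=C$, and then mix over $n$. The total error is at most $AN^2e^{-\gamma\epsilon^3\mu}+o(1)$, which vanishes if $A_0$ is large.

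*Rare jumps.* Now $\epsilon\mu/\sqrt k\to\infty$, so eventually $\epsilon^2\mu\ge N^{2\eta}$. In one category, the nonzero $a_j$ form a Poisson process on $[0,C]$. Its intensity $\omega$ has mass $O(\mu)$, with $\int a\,d\omega=\bar z$ and $\int a(1-a)\,d\omega\ge\epsilon\bar z/4$. For large $A_1$, $\int v_a\,d\omega\ge\epsilon\bar z/8$. Thus the event $\mathcal G=\{\sum_jv_{a_j}\ge\epsilon\bar z/16\}$ fails with probability at most $e^{-\gamma\epsilon^2\mu}$.

Define $\mathcal M(t)=\prod_jg_{a_j}(t)$, where

$$g_a(t)=\exp\{at+v_at^2/2+\lambda_a(e^{J_at}-1-J_at)\}.$$

On $\mathcal G$, this is the conditional moment generating function of (4.1). Fix an integer $z=\bar z+x\sqrt\mu$ with $|x|\le\log N$, and write $t=u+i\phi$ with $e^u=z/\bar z$. Then $J|u|\to0$, and Fourier inversion gives

$$P(Z=z,\mathcal G)=\frac1{2\pi}\int_{\mathbb R}E\{\mathcal M(t)1_{\mathcal G}\}\,e^{-tz}\,\frac{\sinh(t/2)}{t/2}\,d\phi.\tag{A.3}$$

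Let $\phi_0=(\log N)^2/\sqrt{\epsilon\mu}$. We have $|g_a(t)|\le g_a(u)e^{-v_a\phi^2/2}$. For $|\phi|\le\phi_0$, the exponential formula for Poisson processes and $\int v_a\,d\omega\ge0$ yield

$$E|\mathcal M(t)e^{-tz}|^2\le\exp\{2u(\bar z-z)+A\mu(u^2+\phi^4)\}\le e^{A\log^2N}.$$

By this bound at $\phi=0$ and the Gaussian factor on $\mathcal G$, the range $|\phi|>\phi_0$ contributes at most $e^{-\gamma\log^4N}$ to (A.3). On the remaining range, the Cauchy–Schwarz inequality lets us remove $1_{\mathcal G}$ with an error of the same size.

The functions $\log g_a(t)$ and $\log\{1+a(e^t-1)\}$ agree through third order. For $|\phi|\le\phi_0$ their difference is $O(J|t|^4)$, and $J|t|^2\to0$. Hence

$$E\mathcal M(t)=\exp\{\bar z(e^t-1)+O(\mu J|t|^4)\},\qquad\mu J|t|^4=o(1+\mu\phi^2).$$

The Poisson probability is $q(z)=(2\pi)^{-1}\int_{-\pi}^\pi e^{\bar z(e^t-1)-tz}d\phi$. By Stirling's formula, this integrand has modulus at most $A\sqrt\mu\,q(z)e^{-\gamma\mu\phi^2}$. Subtract the two integrals and use $\sinh(t/2)/(t/2)=1+O(|t|^2)$ to obtain

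$$|P(Z=z)-q(z)|\le Aq(z)(1+x^4)J/\mu+N^{-3}.$$

Chernoff's inequality, with the formula for $E\mathcal M$ at real $t$, shows that both laws give mass $O(N^{-3})$ to $|x|>\log N$. Thus $H^2\le A\{(\epsilon\mu)^{-2}+N^{-2}\}$ in each category. The sum over the $k$ categories tends to zero. ∎

## Appendix B. Technical proofs: lower bounds

We first reduce the problem to Poisson processes. Let $\Gamma$ be a random finite measure on $\mathcal V\times[1,\infty)$, with mass $|\Gamma|$ and first marginal $\Gamma_V$. Put $\Gamma^\delta(dv,dw)=w^{-1}\Gamma(dv,dw)$. Assume that $\Gamma/|\Gamma|\in\mathcal P$ with probability tending to one, and that

$$\sqrt N\,\big(|\Gamma|-1,\ |\Gamma^\delta|-\pi_N\big)=O_P(1)\tag{B.1}$$

for constants $\pi_N$ bounded away from 0 and 1.

Let $m\le N$. Take $N^+=O(N)$ and $m^-\to\infty$ with $(N^+-N)/\sqrt N\to\infty$ and $(m-m^-)/\sqrt m\to\infty$. Given $\Gamma$, let $\mathcal S$ and $\mathcal T$ be Poisson processes with intensities $N^+\Gamma^\delta$ and $m^-\Gamma_V$.

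**Lemma B.1.** *Suppose that events $\mathcal E=\mathcal E_N$ satisfy $P\{(\Gamma,\mathcal T)\in\mathcal E\}\ge q_1-o(1)$, while $P\{(\Gamma,\mathcal T')\in\mathcal E\}\le q_0+o(1)$ for every $\mathcal T'$ generated from $\mathcal S$. If $q_1=1$ and $q_0=0$, then $\Delta_N(m)\to1$. If (B.1) holds with $o_P(1)$, then $\liminf\Delta_N(m)\ge q_1-q_0$.*

**Proof.** Draw the survey from $\Gamma/|\Gamma|$, apply a nearly optimal conversion, and keep the first $\mathrm{Poi}(m^-)$ outputs. Jointly with $\Gamma$, the result is within $\Delta_N(m)+o(1)$ of a process that differs from $\mathcal T$ only in the law of its size. That law is $\mathrm{Poi}(m^-)$ instead of $\mathrm{Poi}(m^-|\Gamma|)$.

The survey consists of $\mathrm{Bin}(N,|\Gamma^\delta|/|\Gamma|)$ independent draws from $\Gamma^\delta/|\Gamma^\delta|$, with random labels. If its size is changed to $\mathrm{Bin}(N,\pi_N)$, it can be generated from $\mathcal S$, which has enough points with probability tending to one.

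When the left side of (B.1) is bounded, both changes of size have bounded $\chi^2$ divergence in either direction. They therefore preserve events of vanishing probability. When it is $o_P(1)$, they cost $o(1)$ in total variation. The two claims follow. ∎

**Proof of Theorem 3.1, necessity.** Pass to a subsequence on which $R_N$ is bounded below. Then $k_m\to\infty$ and $N/(mk_m)=m^{1/\alpha}/(NR_N)\to0$. Fix $h>0$, and put $\tau=h/\sqrt m$ and $w=C\tau^{-1/\alpha}$. The constants below do not depend on $h$.

*The prior.* We choose $\psi_1,\dots,\psi_n:\mathcal V\to[0,1]$ with disjoint supports and with common values of $\int\psi_l\le1/n$ and $\int\psi_l^2\ge\gamma/n$. Let $\gamma_1$ be a small constant.

* Under F1, use the indicators of $n=\lfloor\gamma_1k_m\rfloor$ blocks of $\lfloor k/n\rfloor$ categories.
* Under F2, use rescaled copies of a smooth bump on $n=\lfloor\gamma_1\min(\tau^{-1/s},m^{1/d})\rfloor^d$ cubes.

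In both cases $\gamma k_m(1+h)^{-d/s}\le n\le\gamma_1m$, where $d/s$ is read as zero under F1.

Let $\xi_l$ be independent Bernoulli$(1/2)$ variables. Let $\Gamma$ have density $g_0$ at weight $(1+K)/2$ and density $g_0\tau\sum_l\xi_l\psi_l$ at weight $w$. The constant $g_0\to1$ is chosen so that $E|\Gamma|=1$.

Condition W1 holds for large $N$, because $\tau=(C/w)^\alpha$ and $\tau w\to0$. The outcome condition also holds, since under F2 the perturbation has Hölder norm at most $A\gamma_1^s$. Both masses in (B.1) have variance at most $\tau^2/n=o(1/N)$, so (B.1) holds with $o_P(1)$. Take $N^+=2N/g_0$ and $m^-=m/(2g_0)$.

*The source.* Given $\mathcal S$, the $\xi_l$ are independent. The posterior odds of $\xi_l=1$ are infinite if a point of weight $w$ is seen on the support of $\psi_l$. Otherwise they equal $e^{-\tau y}$, where $y=2N\int\psi_l/w$. In particular, they are always at least $e^{-\tau y}$.

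*The target.* Put $x^2=(m/2)\int\psi_l^2$, and flag $l$ if

$$\sum_{v\in\mathcal T}\psi_l(v)\le\frac m2\int\psi_l-x.$$

Given $\mathcal T$, the $\xi_l$ are independent. Since $\log(1+\tau\psi_l)\le\tau\psi_l$, a flagged index has posterior odds at most $e^{-\tau x}$.

By the Berry–Esseen bound for Poisson sums, the probability of a flag given $\xi_l=0$ is at least $\Phi(-1)-A/x$. This exceeds $1/8$ if $\gamma_1$ is small. The flags are independent, so at least $n'=\lfloor n/20\rfloor$ occur with probability tending to one.

*The comparison.* We have

$$(y/x)^2\le\frac{AN^2}{nmw^2}\le\frac{Ah^{2/\alpha}(1+h)^{d/s}}{R_N}.$$

Choose $h$ so that this is eventually at most $1/4$. If $R_N\to\infty$, every fixed $h$ is allowed. Put $p_0=(1+e^{\tau y})^{-1}$ and $p_1=(1+e^{\tau x})^{-1}$. Since $\tau x\le h/\sqrt n\to0$, we get $\sqrt{n'}(p_0-p_1)\ge\gamma h$.

Let $\mathcal E$ be the event that there are at least $n'$ flags and that the $\xi_l$ at the first $n'$ of them sum to at most $n'(p_0+p_1)/2$. Given $\mathcal T$, this sum is stochastically at most $\mathrm{Bin}(n',p_1)$. Given $(\mathcal S,\mathcal T')$, with flags computed from $\mathcal T'$, it is stochastically at least $\mathrm{Bin}(n',p_0)$. The central limit theorem and Lemma B.1 give

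$$\liminf\Delta_N(m)\ge2\Phi(\gamma h)-1>0.$$

If $R_N\to\infty$, let $h\to\infty$. ∎

**Proof of Theorem 3.2(b).** Put $\mu=N/k$ and $\epsilon=K\ell/N$. The assumptions are $\epsilon^3\mu\le(K\gamma_0)^3$ and $\epsilon\mu/\sqrt k\to0$. By monotonicity we may increase $\ell$ until $\epsilon\ge\mu^{-1/2}\log N$. The range of $k$ ensures that both assumptions persist. Take

$$N^+=(1+\epsilon)N,\qquad m^-=(1-2\epsilon)N/K,\qquad c=m^-/N^+,\qquad\bar z=m^-/k.$$

*The prior.* Use the two weights $w_1=1$ and $w_2=C$, with proportions $p_1+p_2=1$ such that $p_1+Cp_2=(1-\epsilon)K$. Put $a_i=cw_i$ and $\bar\lambda_i=\bar zp_i/a_i\asymp\mu$. Independently for each category $v$ and each $i$, draw $\lambda_{vi}$ from the gamma law with shape $\bar\lambda_i$ and rate 1. Give $(v,w_i)$ the mass $w_i\lambda_{vi}/N^+$ under $\Gamma$.

Then $E|\Gamma|=1$, and both masses in (B.1) have variance $O(1/N)$. With probability tending to one, $\max_{v,i}|\lambda_{vi}/\bar\lambda_i-1|\le A(\log N/\mu)^{1/2}=o(\epsilon)$, so $\Gamma/|\Gamma|\in\mathcal P$.

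In one category, the source consists of counts $n_i\sim\mathrm{Poi}(\lambda_i)$, and the target is $Z\sim\mathrm{Poi}(a_1\lambda_1+a_2\lambda_2)$.

*A loss with nonnegative risk in the source.* Define

$$F_t(\lambda,z)=\exp\Big\{t(z+\bar z)-2\sum_i(e^{ta_i}-1)\lambda_i\Big\},\qquad h_r=\partial_t^rF_t\big|_{t=0}.$$

The posterior of $\lambda_i$ is gamma with shape $\bar\lambda_i+n_i$ and rate 2. Hence, for each fixed $z$,

$$E\{F_t(\lambda,z)\mid n_1,n_2\}=e^{t\varrho},\qquad\varrho=z-a_1n_1-a_2n_2.$$

For any constant $J$, the loss $\mathcal L=(h_4-2Jh_3+J^2h_2)/\mu^2$ therefore satisfies

$$E\{\mathcal L(\lambda,z)\mid n_1,n_2\}=\varrho^2(\varrho-J)^2/\mu^2\ge0.\tag{B.2}$$

*Its risk in the target.* Integrating over $Z$ and then over $\lambda$ gives, for small $t$,

$$EF_t(\lambda,Z)=\prod_i\big[2-e^{-ta_i}\{1+a_i(e^t-1)\}\big]^{-\bar\lambda_i}=\exp\{c_2t^2/2+c_3t^3/6+O(\mu t^4)\},$$

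where

$$c_2=\bar z\sum_ip_i(1-a_i)\sim4\epsilon\bar z,\qquad c_3=\bar z\sum_ip_i(1-a_i)(1-2a_i)\sim\frac{2(K-1)(C-K)}{K^2}\,\bar z.$$

Thus $Eh_2=c_2$, $Eh_3=c_3$ and $Eh_4=3c_2^2+O(\mu)$. Take $J=c_3/c_2\asymp1/\epsilon$. If $\gamma_0$ is small enough, there is a constant $\gamma_2>0$ such that

$$E\mathcal L(\lambda,Z)=\frac{3c_2^2+O(\mu)-c_3^2/c_2}{\mu^2}\le-\frac{2\gamma_2}{\epsilon\mu}.\tag{B.3}$$

*Summation over categories.* Put $u=1+|z-\bar z|/\sqrt\mu$ and $u'=\sum_i|\lambda_i-\bar\lambda_i|/\sqrt\mu$. At $t=0$, the first derivative of $\log F_t$ is $O\{\sqrt\mu(u+u')\}$, and the next three are $O\{\mu(1+u')\}$. Hence $|h_r|\le A\mu^{r/2}(u+u')^r$ for $r\le4$. Since $J=O(\sqrt\mu)$,

$$\mathcal L^2\le A(u^8+u'^8).$$

Under the prior and the target, each moment of $u$ and $u'$ is bounded. For a large constant $A_2$, let

$$\mathcal E=\Big\{\sum_v\mathcal L(\lambda_v,z_v)\le-\frac{\gamma_2k}{\epsilon\mu},\quad\sum_vu_v^8\le A_2k\Big\}.$$

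For the target counts, (B.3) and Chebyshev's inequality give $P(\mathcal E)\to1$, because $k/(\epsilon\mu)\gg\sqrt k$.

For simulated counts, condition on $(\mathcal S,\mathcal T')$. The losses are then independent and have nonnegative means by (B.2). When $\sum_vu_v^8\le A_2k$, their total variance is at most $A\{k+\sum_vE(u_v'^8\mid\mathcal S)\}$. Applying Chebyshev's inequality and taking expectations gives

$$P(\mathcal E)\le A\epsilon^2\mu^2/k\to0.$$

Lemma B.1 completes the proof. ∎
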